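\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\cs}{{\boldsymbol c}}
\newcommand{\xs}{{\boldsymbol x}}
\newcommand{\ys}{{\boldsymbol y}}
\newcommand{\zs}{{\boldsymbol z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\FP}{\rho_{\rm FP}}
\newcommand{\BE}{\rho_{\rm E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
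\newtheorem{example}{Example}

\begin{document}

\title{Estimation of the False Positive Rate of the Bayes Binary Classifier
from Soft Labels with Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soft labels make it possible to estimate the performance of the Bayes classifier without using the features. With a single noisy soft label per sample, however, the known guarantees either rely on the features or stop at an error of the order of the noise. In this paper, we show that one noisy soft label and one binary label per sample suffice when the noise is additive and independent, even if its law is arbitrary and unknown. The noise may act on any known bounded analytic scale, such as probabilities, or log-odds or probits on a bounded range. We prove that such data determine the law of the clean soft label, which extends Kotlarski's lemma to nonlinear measurements with no condition on zeros of characteristic functions. A convex program without tuning parameters then gives estimators and finite-sample confidence intervals for the false positive rate (FPR) and the Bayes error rate. Their rates do not depend on the feature space, and they are minimax optimal near every bounded noise law. For log-odds, boundedness can be relaxed to tails lighter than every Gaussian, but not to Gaussian tails. Finally, for generic bounded log-odds, an unknown temperature can also be recovered, at the rate $n^{-1/2+o(1)}$.
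\end{abstract}

\section{Introduction}

To decide whether a classifier can still be improved, one needs to know how well the Bayes classifier performs. From features and binary labels alone, the Bayes error rate (BER) cannot be estimated at any distribution-free rate~\cite{antos}. Soft labels, i.e., posterior class probabilities, remove this obstacle: the BER becomes an expectation that a sample mean estimates~\cite{ishida,jeong23}. Jeong, Cardone, and Dytso~\cite{jeong24} developed this approach for the false positive rate (FPR) and the false negative rate (FNR).

In practice soft labels are noisy, and the noise law is not known. The estimators in~\cite{jeong24} denoise a label by averaging over nearby features, which calls for a finite feature space or a smooth posterior. Those in~\cite{ishida} need either the Bayes decision for each sample or a growing number of annotations of it. Ushio, Ishida, and Sugiyama~\cite{ushio1,ushio2} use one corrupted soft label and one binary label per sample. They allow an unknown monotone distortion, but under noise of variance $\sigma^2$ their bound for the BER is $O(\sigma+n^{-1/3})$, which does not vanish. Can the effect of the noise be removed without features, repeated soft labels, or knowledge of the noise law?

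In this paper, we show that it can, provided that the noise is independent of the sample and is added on a known analytic scale. The data are those of~\cite{ushio1}, and the noise may be biased, discrete, or heavy-tailed. We first prove a stability inequality which implies that these data determine the whole law of the clean soft label. From it we derive an estimator, confidence intervals, and matching upper and lower bounds on the error. For bounded noise and margin exponent $\alpha$, the optimal rates are $(\ln n)^{-\alpha}$ for the FPR and $(\ln n)^{-\alpha-1}$ for the BER. They become polynomial when the posterior stays away from $1/2$. We then turn to the log-odds scale, where we find how heavy the tails of the log-odds may be and allow an unknown temperature.

The closest earlier results concern deconvolution. When the scale is linear, identification follows from the differential equation behind Kotlarski's lemma~\cite{kotlarski}; see~\cite{schennach04} for a conditionally unbiased second measurement, \cite{evdokimov} for vanishing characteristic functions, and~\cite{capitao} for rates with two additive measurements. A nonlinear scale gives no such equation. Blind channel identification~\cite{xu}, from which we borrow our estimating equation, and the deconvolution theory of~\cite{gassiat} assume instead that certain transforms have no common zeros. The nonlinear errors-in-variables theorem of~\cite{schennach13} assumes additive independent noise in the response, which excludes a binary label. Our main theorem needs neither assumption. Our result on the temperature is a logistic counterpart of Reiers\o l's theorem for linear regression~\cite{reiersol}; the logistic model with a Gaussian regressor and Gaussian noise was treated in~\cite{kuchenhoff}.

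\noindent{\bf Notation.} For an entire function $U$, we write $\|U\|_R=\max_{|s|\le R}|U(s)|$. We set $\HH=\{s:\re s>0\}$ and $\hat h(t)=\int e^{\ii tv}h(v)\,\dd v$; the spectrum of $h$ is the support of $\hat h$. The indicator function is $\mathbbm{1}\{\cdot\}$, and $\delta_0$ is the unit mass at $0$. The letters $C$ and $\theta$ denote large and small positive constants that may change from line to line. The sample size is $n\ge3$.

\section{Problem setting}

\subsection{FPR, BER, and soft labels}
Let $\xs$ be a feature in an arbitrary measurable space, and let $\cs\in\{0,1\}$ be its class. The soft label is $\ys=\Pr(\cs=1\,|\,\xs)$, and we denote its law by $\mu$. The Bayes classifier outputs $\mathbbm{1}\{\ys\ge1/2\}$. Its FPR and its error rate are\footnote{The denominator is $\Pr(\cs=0)$; if it vanishes we set $\FP=0$. We do not use the assumption $\Pr(\cs=0)=\Pr(\ys<1/2)$ made in~\cite{jeong24}.}
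\begin{equation}\label{eq:targets}
\FP(\mu)=\frac{\EE[(1-\ys)\mathbbm{1}\{\ys\ge1/2\}]}{\EE[1-\ys]},
\qquad
\BE(\mu)=\EE[\ys]-\EE[(2\ys-1)\mathbbm{1}\{\ys\ge1/2\}].
\end{equation}
The FNR is handled in the same way after exchanging the classes.

\subsection{Noisy labels}
\begin{definition}\label{def:noisy}
Let $J\subseteq[0,1]$ be an interval that contains $\ys$ almost surely. A \emph{scale} is an increasing function $f:J\to\RR$, and a \emph{noisy label} on this scale is
\begin{equation}
\tilde\ys=f(\ys)+\zs,\qquad \zs\text{ independent of }(\xs,\cs).
\end{equation}
The scale is \emph{analytic} if $J$ is compact with $1/2$ in its interior, $f$ is real-analytic near $J$, and $f'>0$ on $J$.
\end{definition}

Additive noise on the probability itself, as in~\cite{jeong24}, corresponds to $f(y)=y$ and $J=[0,1]$. On any $J=[\delta,1-\delta]$, the log-odds $\ell(y)=\ln\frac{y}{1-y}$, the probit, and the beta distortions used in~\cite{ushio1} are analytic scales.

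The dataset $\Dc=\{(\tilde\ys_k,\cs_k)\}_{k=1}^n$ consists of independent copies of $(\tilde\ys,\cs)$. Both $\mu$ and the characteristic function $\varphi(t)=\EE[e^{\ii t\zs}]$ are unknown. We allow every noise law, and our rates are slightly better for the following ones.

\begin{definition}
The noise is \emph{$L$-regular} if $|\zs|\le L$ almost surely, or if $|\varphi(t)|\ge e^{-L(1+|t|)}$ for all $t$.
\end{definition}

Bounded, Laplace, logistic, Gumbel, and Cauchy noises are regular.

\begin{remark}
None of the ingredients of the model can simply be dropped. Without $\cs$, the roles of $f(\ys)$ and $\zs$ can be exchanged. If independence is replaced by $\EE[\tilde\ys|\ys]=\ys$, then $\tilde\ys$ may be a second binary label, and the data reveal only two moments of $\mu$. If nothing is known about $f$, identification fails by Example~\ref{ex:resonance} below.
\end{remark}

\section{FPR estimate: Analytic scales}

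In this section, $f$ is a known analytic scale. For a probability law $\nu$ on $J$, define the entire functions
\begin{equation}
F_\nu(s)=\int e^{sf(y)}\,\nu(\dd y),\qquad
G_\nu(s)=\int y\,e^{sf(y)}\,\nu(\dd y),\qquad
W=F_\mu G_\nu-F_\nu G_\mu .
\end{equation}
We have $\EE[e^{\ii t\tilde\ys}]=\varphi(t)F_\mu(\ii t)$ and $\EE[\cs\, e^{\ii t\tilde\ys}]=\varphi(t)G_\mu(\ii t)$. Hence,
\begin{equation}\label{eq:cross}
\EE\big[e^{\ii t\tilde\ys}\,\big(G_\nu(\ii t)-\cs\,F_\nu(\ii t)\big)\big]=\varphi(t)\,W(\ii t).
\end{equation}
The left side can be estimated from $\Dc$ and is linear in $\nu$. It vanishes at $\nu=\mu$ whatever the noise is; this is the cross relation of~\cite{xu}. Our main theorem states that the relation has no other solution, even approximately.

\begin{theorem}\label{thm:stability}
For every analytic scale there is a constant $C$ such that, for all probability laws $\mu,\nu$ on $J$ and all $K\ge1$,
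\begin{equation}
\|W\|_{CK}\le e^{-CK}
\quad\Longrightarrow\quad
\max\big\{\|F_\mu-F_\nu\|_K,\ \|G_\mu-G_\nu\|_K\big\}\le e^{-K}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:pf1}.
\end{proof}

Suppose that $\mu$ and $\nu$, each with its own noise, produce the same law of $(\tilde\ys,\cs)$. Then \eqref{eq:cross} vanishes. Since $\varphi\ne0$ near the origin, $W\equiv0$, and letting $K\to\infty$ gives the next result.

\begin{corollary}\label{cor:ident}
On an analytic scale, the law of $(\tilde\ys,\cs)$ determines $\mu$. In particular, it determines the FPR, the FNR, the BER, and the optimal ROC curve.
\end{corollary}

We now turn \eqref{eq:cross} into an estimator.

\begin{definition}\label{def:est}
Let $r_n=(1+\sqrt{2\ln n})/\sqrt n$. For a probability law $\nu$ on $J$, define $D_n(\nu)\ge0$ by
\begin{equation}\label{eq:Dn}
D_n(\nu)^2=\int_\RR\Big|\frac1n\sum_{k=1}^n e^{\ii t\tilde\ys_k}\big(G_\nu(\ii t)-\cs_kF_\nu(\ii t)\big)\Big|^2\frac{\dd t}{\pi(1+t^2)} .
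\end{equation}
Let $\mu_n$ be a measurable minimizer of $D_n$. The FPR and BER estimators are $\FP(\mu_n)$ and $\BE(\mu_n)$. The confidence intervals are the ranges of $\FP$ and $\BE$ over $\Mc_n=\{\nu:D_n(\nu)\le r_n\}$.
\end{definition}

The function $D_n^2$ is a convex quadratic form in $\nu$, and it uses no information about the noise. The condition on $\varphi$ in the next theorem only fixes the constants, since every noise law satisfies it for $L$ large enough.

\begin{theorem}\label{thm:upper}
Assume that $\Pr(\cs=0)\ge1/L$ and that $|\varphi|\ge1/2$ on $[0,1/L]$. Let $K_n=\ln n$ if the noise is $L$-regular, and $K_n=\ln n/\ln\ln n$ otherwise. Fix $q\ge2$. The following hold, with constants that depend only on $f$, $L$, and $q$:
\begin{enumerate}
\item {\rm (Coverage):} $\mu\in\Mc_n$, and hence $\mu_n\in\Mc_n$, with probability at least $1-1/n$;
\item {\rm (Convergence rate):} with probability at least $1-2/n$, every $\nu\in\Mc_n$ satisfies
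\begin{equation}\label{eq:rate}
|\FP(\nu)-\FP(\mu)|+K_n|\BE(\nu)-\BE(\mu)|\le C\,\EE\big[(1+K_n|\ys-\tfrac12|)^{-q}\big];
\end{equation}
\item {\rm (Separated classes):} if $|\ys-\frac12|\ge1/L$ almost surely, the right side of \eqref{eq:rate} can be replaced by $Ce^{-\theta K_n}$, which is $Cn^{-\theta}$ for regular noise.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:pf2}.
\end{proof}

For $\alpha\ge0$, let $\mathcal P_{\alpha,L}$ be the set of laws on $J$ with $\Pr(\cs=0)\ge1/L$ that satisfy the margin condition $\Pr(|\ys-\frac12|\le t)\le Lt^\alpha$ for all $t>0$. The margin condition is void when $\alpha=0$. Dominated convergence and the choice $q=\alpha+2$ give the following.

\begin{corollary}\label{cor:rates}
For every noise law, $\FP(\mu_n)$ is consistent if $\Pr(\ys=1/2)=0$ and $\Pr(\cs=0)>0$. Uniformly over $\mathcal P_{\alpha,L}$, the mean absolute errors of $\FP(\mu_n)$ and $\BE(\mu_n)$ are $O(K_n^{-\alpha})$ and $O(K_n^{-\alpha-1})$.
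\end{corollary}

These rates are slow, but no method does better, even with access to the features and much more knowledge of the noise.

\begin{theorem}\label{thm:lower}
Fix an analytic scale, $\alpha\ge0$, a sufficiently large $L$, and a probability law $Q$ on $\RR$. Consider either of the following cases:
\begin{enumerate}
\item {\rm (Almost known noise):} the noise law is $Q*Q'$, where $Q'$ is unknown, is supported in $[-\epsilon,\epsilon]$, and has mass at least $1-\epsilon$ at $0$, for a fixed $\epsilon\in(0,1/4)$;
\item {\rm (Known smooth noise):} the noise law is $Q$, with $|\varphi(t)|\le Ce^{-\theta|t|}$ and $\EE|\zs|^{1/2}<\infty$.
\end{enumerate}
Then, for large $n$, the minimax mean absolute errors over $\mu\in\mathcal P_{\alpha,L}$ are at least of order $(\ln n)^{-\alpha}$ for the FPR and $(\ln n)^{-\alpha-1}$ for the BER. This remains true if the features, uniform on $[0,1)$, are also observed.
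\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:pf3}.
\end{proof}

In case 1), the laws $Q*Q'$ are uniformly regular whenever $Q$ is regular. Thus our estimator has the optimal rate near \emph{every} regular noise law, including $Q=\delta_0$. By case 2), knowing the noise law would not improve the rate for logistic, Gumbel, or Cauchy noise. For Gaussian noise it would gain at most a power of $\ln\ln n$.

\begin{remark}
The constant in Theorem~\ref{thm:stability} comes from a compactness argument and is not explicit. The estimator and the coverage of the intervals do not depend on it. We do not know whether Theorem~\ref{thm:stability} holds for scales that are merely smooth.
\end{remark}

\section{FPR estimate: Log-odds scale}

The output of a trained classifier is usually a log-odds score, which may be unbounded and may have the wrong temperature. In this section we address both issues. All laws are on $(0,1)$, and we write
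\begin{equation}
H_\mu(s)=\EE\big[(1-\ys)e^{s\ell(\ys)}\big],
\qquad\text{so that}\qquad
H_\mu(s+1)=\EE\big[\ys\, e^{s\ell(\ys)}\big].
\end{equation}
This transform is always finite for $0\le\re s\le1$, and it determines $\mu$.

\begin{theorem}\label{thm:tails}
Let $\tilde\ys=\ell(\ys)+\zs$, and assume that $u^{-2}\ln\Pr(\ell(\ys)>u)\to-\infty$ as $u\to\infty$. If a law $\nu$ on $(0,1)$, with some noise law, produces the same law of $(\tilde\ys,\cs)$, then $\nu=\mu$.
\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:pf4}.
\end{proof}

Only one tail of $\mu$ is restricted, and nothing is assumed about $\nu$. The next example, which adapts Stieltjes' perturbation of the log-normal law~\cite{stieltjes}, shows that $-\infty$ cannot be replaced by any finite bound.

\begin{example}
Let $\mu$ correspond to two equally likely Gaussian classes with a common variance. Given $\cs=0$, the log-odds are then $\mathcal N(-\sigma^2/2,\sigma^2)$, where $\sigma>0$ is arbitrary. Let $\nu$ have density $1+\sin(2\pi\ell(y)/\sigma^2)$ with respect to $\mu$. A Gaussian integral gives
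\begin{equation}
H_\nu(s)=H_\mu(s)\big(1-e^{-2\pi^2/\sigma^2}\sin2\pi s\big).
\end{equation}
Hence $\nu$ is a probability law, and $H_\mu(c+\ii t)H_\nu(\ii t)=H_\nu(c+\ii t)H_\mu(\ii t)$ for $c\in\{0,1\}$. Therefore $\mu$ with $\varphi(t)=2H_\nu(\ii t)$ and $\nu$ with $\varphi(t)=2H_\mu(\ii t)$ produce the same data. Yet $\FP(\nu)>\FP(\mu)$, because the density of $\mathcal N(-\sigma^2/2,\sigma^2)$ strictly decreases on $[0,\infty)$.
\end{example}

We next let $J\subset(0,1)$ be compact, with $1/2$ in its interior, and consider
\begin{equation}\label{eq:temp}
\tilde\ys=\beta\,\ell(\ys)+\zs,\qquad\beta>0\text{ unknown}.
\end{equation}
Equivalently, $\cs$ follows a logistic regression with unknown coefficients on a bounded regressor, which is measured once with noise of unknown law.

\begin{definition}
A law $\mu$ on $J$ is \emph{non-resonant} if $H_\mu$ has a zero $\zeta$ such that no other zero lies in $\zeta+\QQ$.
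\end{definition}

\begin{theorem}\label{thm:temp}
In the model \eqref{eq:temp}, let $\mu$ not be a point mass.
\begin{enumerate}
\item {\rm (Identification):} If a law $\nu$ on $J$, with some $\beta'>0$ and some noise law, produces the same law of $(\tilde\ys,\cs)$, then $\beta'/\beta$ is rational. If $\mu$ is non-resonant, then $\beta'\ge\beta$, with equality only if $\nu=\mu$. Hence $(\mu,\beta)$ is identified among non-resonant laws.
\item {\rm (Genericity):} The non-resonant laws contain a dense $G_\delta$ set in the weak topology.
\item {\rm (Convergence rate):} Let $\mu$ be non-resonant and $\beta\in[1/L,L]$. Let $\beta_n$ be the smallest $\beta'\in[1/L,L]$ for which the set $\Mc_n$ built with the scale $\beta'\ell$ is nonempty, and let $\nu_n$ belong to that set. With probability at least $1-3/n$,
\begin{equation}
|\beta_n-\beta|\le n^{-1/2+o(1)},
\end{equation}
and $\nu_n$ satisfies the bounds in parts 2) and 3) of Theorem~\ref{thm:upper}. Here the constants and the $o(1)$ term may depend on $\mu$, $\beta$, and the noise law.
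\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:pf5}.
\end{proof}

Our last example shows that the rational exceptions do occur.

\begin{example}\label{ex:resonance}
Let $\nu$ give the log-odds $\pm1$ with equal probability, and define $\mu$ by
$H_\mu(s)=H_\nu(\frac s2)H_\nu(\frac{s+1}2)/H_\nu(\frac12)$.
Then $\mu$ with $\beta=2$ and no noise produces the same data as $\nu$ with $\beta'=1$ and noise uniform on $\{-1,1\}$. With $p=1/(1+e)$, we have $\FP(\nu)=p$ and $\FP(\mu)=(1+p)/2$.
\end{example}

\section{Proofs of Main Results}

In the first three subsections we assume that $f(J)=[-1,1]$, since an affine change of $f$ only affects constants. We identify laws on $J$ with their images under $f$. We write $v=f(y)$ and $g=f^{-1}$, so that $g$ is analytic near $[-1,1]$ and $g'>0$ on $[-1,1]$. We also write $w=v-f(1/2)$; note that $|w|$ and $|y-1/2|$ are comparable.

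We call $U$ \emph{admissible} if $U(s)=\int e^{sv}\lambda(\dd v)$ for a complex measure $\lambda$ on $[-2,2]$ of total variation at most $2$. The functions $F_\mu$, $F_\mu-F_\nu$, $G_\mu-G_\nu$, and $W$ are admissible, and so is the Wronskian
\begin{equation}
V=F_\mu F_\nu'-F_\nu F_\mu'.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:stability}}\label{sec:pf1}

If $V$ is small, then $F_\nu/F_\mu$ is nearly constant. The task is thus to bound $V$ in terms of $W$. We will find a point $s_0$ near which $F_\mu$ and $V$ behave like pure exponentials, and show that $W(s_0)/V(s_0)$ is then close to a difference quotient of $g$. We begin with a standard extrapolation bound.

\begin{lemma}\label{lem:extra}
Let $U$ be admissible, with $|U|\le\epsilon$ on a segment of length $a$ in the disc $|s|\le R$. For every integer $N\ge1$,
\begin{equation}
\|U\|_R\le\Big(\frac{11R}{a}\Big)^N\epsilon+2e^{2R}\frac{(4R)^{N+1}}{(N+1)!}.
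\end{equation}
The last term is at most $e^{2R-N}$ if $N\ge30R$.
\end{lemma}
\begin{proof}
Interpolate $U$ at $N+1$ equally spaced points of the segment. On the disc, the moduli of the Lagrange polynomials sum to at most $(2RN/a)^N2^N/N!\le(4eR/a)^N$. The interpolation error is at most $(2R)^{N+1}\|U^{(N+1)}\|_R/(N+1)!$, and $\|U^{(N+1)}\|_R\le2^{N+2}e^{2R}$. The last claim follows from $4e^2<30$.
\end{proof}

The next lemma is a uniform form of the classical fact that such transforms have regular growth in a half-plane~\cite{levin}.

\begin{lemma}\label{lem:logder}
Fix $\gamma>0$. For each $j\ge2$, let $K_j\ge1$, and consider two admissible functions, each of modulus at least $e^{-\gamma K_j}$ somewhere on $[K_j,2K_j]$. There are $T_j\in[jK_j,j^{2j}K_j]$ such that, along a subsequence, each of the two sequences $(U_j)$ satisfies:
\begin{enumerate}
\item $(U_j'/U_j)(T_js)$ converges in $L^1_{\rm loc}(\HH)$ to a real constant;
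\item $T_j^{-1}\ln|U_j(T_js)|$ is bounded in $L^1_{\rm loc}(\HH)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $j$. The function $\frac12e^{-2s}U(s)$ is bounded by $1$ on $\HH$. Its canonical factorization~\cite[Ch.~II]{garnett} gives $b\ge0$ and a positive measure $m$ on the closure of $\HH$ such that
\begin{align}
\ln|U(s)|&=\ln2+(2-b)\re s-\int k(s,\zeta)\,m(\dd\zeta),\label{eq:riesz}\\
\frac{U'(s)}{U(s)}&=2-b+\int\frac{m(\dd\zeta)}{(s-\zeta)(s+\bar\zeta)}.\label{eq:logder}
\end{align}
Here $m$ has mass $2\re\zeta$ at each zero $\zeta\in\HH$, counted with multiplicity, and the rest of $m$ lies on the imaginary axis. The kernel is $k(s,\zeta)=\frac1{2\re\zeta}\ln\big|\frac{s+\bar\zeta}{s-\zeta}\big|$, extended by continuity to $\re\zeta=0$. It satisfies
\begin{equation}\label{eq:kernel}
\frac{\re s}{|s+\bar\zeta|^2}\le k(s,\zeta)\le\frac{\re s}{|s-\zeta|^2}.
\end{equation}
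Evaluating \eqref{eq:riesz} at the given point of $[K,2K]$, we obtain
\begin{equation}\label{eq:mass}
b+\int\frac{m(\dd\zeta)}{(2K+|\zeta|)^2}\le\gamma+3 .
\end{equation}
Consider the $j$ disjoint annuli $T/j<|\zeta|\le jT$ with $T=j^{2l-1}K$, $l=1,\dots,j$. One of them contributes at most $2(\gamma+3)/j$ to \eqref{eq:mass} for both functions. We fix this $T$.

Let $\Omega\subset\HH$ be a compact rectangle and $s\in T\Omega$. We split the integral in \eqref{eq:logder} into three parts.
\begin{itemize}
\item The region $|\zeta|\le T/j$ has mass $O(T^2/j^2)$ by \eqref{eq:mass}, so it contributes $O(j^{-2})$.
\item For $|\zeta|>jT$, the integrand is $-|\zeta|^{-2}(1+O(1/j))$. This region contributes a bounded real number that does not depend on $s$, plus $O(1/j)$.
\item For every $\zeta$ we have $|s+\bar\zeta|\ge\theta(T+|\zeta|)$, and the mean of $|s-\zeta|^{-1}$ over $T\Omega$ is at most $C/(T+|\zeta|)$. Hence the contribution of the annulus has mean modulus $O(1/j)$.
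\end{itemize}
This proves 1). The mean of $k(\cdot,\zeta)$ over $T\Omega$ is at most $CT/(T+|\zeta|)^2$. Indeed, this follows from \eqref{eq:kernel} when $\zeta/T$ is away from $\Omega$, and from the integrability of the logarithm otherwise. With \eqref{eq:riesz} and \eqref{eq:mass}, it proves 2).
\end{proof}

We now come to the main step.

\begin{lemma}\label{lem:key}
For every $\gamma\ge1$ there is $C_1=C_1(g,\gamma)$ such that, for all $\mu$, $\nu$, and $K\ge1$, the bound $\|W\|_{C_1K}\le e^{-C_1K}$ implies $|V|\le e^{-\gamma K}$ on $[K,2K]$.
\end{lemma}
\begin{proof}
Suppose not. Then, for each $j\ge2$, the value $C_1=j^{2j+1}$ fails for some $\mu,\nu,K$, whose dependence on $j$ we suppress. Since $F_\mu(K)\ge e^{-K}$, Lemma~\ref{lem:logder} applies to $F_\mu$ and $V$. Denote the two real limits by $v_1$ and $v_1+v_2$, and let $v_{\max}=\max\{|v_1|,|v_2|\}$. Below, limits are taken along a subsequence and $C$ does not depend on $j$. We have $T\to\infty$ and
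\begin{equation}\label{eq:Wsmall}
\|W\|_{jT}\le e^{-jT}.
\end{equation}

1) {\em (Choice of a point).} Let $\Omega=\{T/2\le\re s\le3T,\ |\im s|\le3MT\}$ and
\begin{equation}
\omega=\big(|F_\mu'/F_\mu-v_1|+|V'/V-v_1-v_2|\big)\,\mathbbm{1}_\Omega .
\end{equation}
By Lemma~\ref{lem:logder}, we can let $M\to\infty$ so slowly that the area integral of $\omega$ is at most $M^{-4}T^2$. By the weak-type Hardy--Littlewood inequality, the maximal function of $\omega$ exceeds $M^{-3}$ only on a set of area $O(T^2/M)$. Together with part 2) of Lemma~\ref{lem:logder} and Markov's inequality, this gives a point $s_0\in[T,2T]+\ii[0,T]$ such that
\begin{equation}\label{eq:s0}
\min\{|F_\mu(s_0)|,|V(s_0)|\}\ge e^{-CT},
\end{equation}
and such that $\omega$ has mean at most $M^{-3}$ on every disc centered at $s_0$.

Let $\Lambda(\tau)$ be the arc-length integral of $\omega$ over the segment $[s_0,s_0+\tau]$. Using polar coordinates and then summing over dyadic annuli, we get, for every $R>0$,
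\begin{equation}\label{eq:Lambda}
\int_{|\tau|\le R}\Lambda(\tau)\,\dd^2\tau
\le\frac{R^2}2\int_{|\tau|\le R}\frac{\omega(s_0+\tau)}{|\tau|}\,\dd^2\tau
\le CM^{-3}R^3 .
\end{equation}

2) {\em (Growth near this point).} Define the entire functions
\begin{equation}
A(\tau)=\frac{F_\mu(s_0+\tau)}{F_\mu(s_0)},\quad
Y(\tau)=\frac{V(s_0+\tau)}{V(s_0)},\quad
B(\tau)=\frac{F_\mu(s_0)F_\nu(s_0+\tau)-F_\nu(s_0)F_\mu(s_0+\tau)}{V(s_0)} .
\end{equation}
They satisfy $B(0)=0$ and $AB'-A'B=Y$. Suppose that $s_0+\tau\in\Omega$ and $\Lambda(\tau)<\infty$. Then $A$ and $Y$ have no zeros on $[0,\tau]$, and integration along this segment yields
\begin{equation}\label{eq:rays}
A(\tau)=e^{v_1\tau+O(\Lambda(\tau))},\qquad
Y(\tau)=e^{(v_1+v_2)\tau+O(\Lambda(\tau))},\qquad
B(\tau)=A(\tau)\int_0^\tau\frac{Y}{A^2}.
\end{equation}
Let $U$ be either of the entire functions $A(\tau)$ and $B(\tau)/\tau$. Since $\Lambda$ is nondecreasing along rays, \eqref{eq:rays} gives $\ln|U(\tau)|\le v_{\max}|\re\tau|+4\Lambda(\tau)$.

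Now suppose that $|\tau|\le T/4$, or that $\tau$ is imaginary with $|\tau|\le MT/4$. The disc of radius $|\tau|/M$ around $s_0+\tau$ then lies in $\Omega$. Averaging the subharmonic function $\ln|U|$ over the corresponding disc around $\tau$, and using \eqref{eq:Lambda} with $R=2|\tau|$, we obtain
\begin{equation}\label{eq:near}
\ln|U(\tau)|\le v_{\max}|\re\tau|+C|\tau|/M .
\end{equation}

3) {\em (Growth far from this point).} Since $\mu$ and $\nu$ are supported in $[-1,1]$, \eqref{eq:s0} gives $\ln|U(\tau)|\le|\re\tau|+CT$ for all $\tau$. With \eqref{eq:near}, it follows that $\ln|U(\ii t)|\le C\min\{|t|/M,T\}$ for all real $t$. The functions $e^{\mp\tau}U(\tau)$ are bounded in the half-planes $\pm\re\tau>0$, so their log-moduli are at most the Poisson integrals of their boundary values. Thus, uniformly for $|\tau|\ge T/8$,
\begin{equation}\label{eq:far}
\ln|U(\tau)|\le|\re\tau|+C|\tau|\int_\RR\min\Big\{\frac{1+|\xi|}{M},8\Big\}\frac{\dd\xi}{1+\xi^2}
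=|\re\tau|+o(1)|\tau| .
\end{equation}

4) {\em (The limits lie in $[-1,1]$).} By \eqref{eq:Lambda} and Markov's inequality, each of the two discs $|\tau\mp T/5|\le T/20$ contains a point with $\Lambda(\tau)=o(T)$ and $\omega(s_0+\tau)\le1$. At such a point, \eqref{eq:rays} and \eqref{eq:far} for $A$ give $v_1\re\tau\le|\re\tau|+o(T)$. Moreover, $Y/A=B'-(A'/A)B$ and $|A'/A|\le C$ there. Bounding $B$ by \eqref{eq:far} and $B'$ by Cauchy's estimate on a unit disc, we get $v_2\re\tau\le|\re\tau|+o(T)$. Since both signs of $\re\tau$ occur, $v_{\max}\le1$. Combining \eqref{eq:near} and \eqref{eq:far}, we conclude that
\begin{equation}\label{eq:global}
|B(\tau)|\le|\tau|\,e^{|\re\tau|+o(1)|\tau|}\qquad\text{uniformly in }\tau\in\mathbb{C}.
\end{equation}

5) {\em (Passage to the limit).} By \eqref{eq:Lambda}, $\Lambda\to0$ almost everywhere along a subsequence. By \eqref{eq:rays}, \eqref{eq:global}, and Vitali's theorem, $B$ then converges locally uniformly to
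\begin{equation}
B_\infty(\tau)=e^{v_1\tau}\int_0^\tau e^{(v_2-v_1)\xi}\,\dd\xi .
\end{equation}
We have $B(\tau)=\int e^{\tau v}\lambda(\dd v)$, where $\lambda=e^{s_0v}\big(F_\mu(s_0)\nu-F_\nu(s_0)\mu\big)/V(s_0)$. Fix $r>0$ such that $g$ is analytic near the rectangle $[-1-r,1+r]+\ii[-r,r]$, and let $\Gamma$ be the boundary of this rectangle. By the definition of $W$ and Cauchy's formula,
\begin{equation}\label{eq:borel}
\frac{W(s_0)}{V(s_0)}=\int g\,\dd\lambda
=\frac1{2\pi\ii}\oint_\Gamma g(\zeta)\int\frac{\lambda(\dd v)}{\zeta-v}\,\dd\zeta,
\qquad
\int\frac{\lambda(\dd v)}{\zeta-v}=\int_0^{\varsigma\infty}e^{-\zeta\tau}B(\tau)\,\dd\tau .
\end{equation}
The direction $\varsigma$ of the last integral is $1$, $-\ii$, $-1$, and $\ii$ on the right, top, left, and bottom sides of $\Gamma$, respectively. By \eqref{eq:global}, its integrand is eventually bounded by $|\tau|e^{-r|\tau|/2}$. The same integral for $B_\infty$ equals $1/((\zeta-v_1)(\zeta-v_2))$. Dominated convergence therefore gives
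\begin{equation}
\frac{W(s_0)}{V(s_0)}\to\frac1{2\pi\ii}\oint_\Gamma\frac{g(\zeta)\,\dd\zeta}{(\zeta-v_1)(\zeta-v_2)}
=\int_0^1g'\big(v_1+\xi(v_2-v_1)\big)\,\dd\xi>0 .
\end{equation}
However, \eqref{eq:Wsmall} and \eqref{eq:s0} show that this ratio tends to $0$, which is a contradiction.
\end{proof}

We can now prove the theorem. By Lemma~\ref{lem:extra}, for each $\gamma\ge1$ there is $\chi(\gamma)\ge\gamma$ with the following property for all $K\ge1$: an admissible $U$ with $|U|\le e^{-\chi(\gamma)K}$ on $[0,K]$ or on $[K,2K]$ satisfies $\|U\|_{2K}\le e^{-\gamma K}$.

Take $\gamma=\chi(1)+5$ and $C=\max\{\gamma,C_1(g,\chi(\gamma))\}$. By Lemma~\ref{lem:key}, the hypothesis of the theorem gives $|V|,|W|\le e^{-\gamma K}$ on $[0,K]$. On this interval we have $e^{-K}\le F_\mu\le e^K$ and $0\le G_\mu\le F_\mu$, as well as
\begin{equation}
F_\nu(s)-F_\mu(s)=F_\mu(s)\int_0^s\frac{V}{F_\mu^2},\qquad
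G_\nu-G_\mu=\frac{W+G_\mu(F_\nu-F_\mu)}{F_\mu}.
\end{equation}
Both differences are thus at most $(e^K+Ke^{3K})e^{-\gamma K}\le e^{-\chi(1)K}$ in modulus on $[0,K]$. Theorem~\ref{thm:stability} follows from the definition of $\chi(1)$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf2}

1) {\em (Coverage).} Consider the mean of $n$ i.i.d.\ vectors of norm at most $1$ in a Hilbert space. Its distance from its expectation is at most $n^{-1/2}$ on average, and changes by at most $2/n$ when one vector changes. By McDiarmid's inequality, this distance exceeds $r_n$ with probability at most $1/n$. For $\nu=\mu$, the summands in \eqref{eq:Dn} have modulus at most $1$, and they have mean zero by \eqref{eq:cross}. Hence $D_n(\mu)\le r_n$ with probability at least $1-1/n$.

2) {\em (Convergence rate).} Define $D(\nu)\ge0$ by
\begin{equation}
D(\nu)^2=\int_\RR|\varphi(t)W(\ii t)|^2\frac{\dd t}{\pi(1+t^2)} .
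\end{equation}
Apply the above concentration bound to $e^{\ii t\tilde\ys_k}$ and to $\cs_ke^{\ii t\tilde\ys_k}$. With probability at least $1-2/n$, we get $|D_n(\nu)-D(\nu)|\le2r_n$ for all $\nu$, so that $D\le3r_n$ on $\Mc_n$. Small $n$ is absorbed in the constant $C$. It therefore suffices to prove the error bounds for large $n$ and every $\nu$ with
\begin{equation}\label{eq:Dsmall}
D(\nu)\le\epsilon:=n^{-1/5}.
\end{equation}

We first bound $W$ on a segment. Let $R\ge1$, and note that $t\mapsto W(\ii t)$ is $4$-Lipschitz.
\begin{itemize}
\item For any noise, \eqref{eq:Dsmall} bounds the $L^2$ norm of $W$ on $\ii[0,1/L]$ by $C\epsilon$. Hence $|W|\le C\epsilon^{2/3}$ there.
\item If $|\varphi(t)|\ge e^{-L(1+|t|)}$, the same argument gives $|W|\le C\epsilon^{2/3}e^{CR}$ on $\ii[0,R]$.
\item If $|\zs|\le L$, then $\varphi(t)W(\ii t)$ is the Fourier transform of a measure on $[-L-2,L+2]$ whose Sobolev $H^{-1}$ norm is at most $C\epsilon$. Integrating $e^{sv}$ times a fixed cutoff against it gives $\EE[e^{s\zs}]\,|W(s)|\le C\epsilon e^{Cs}$ for $s\ge0$. Since $\EE[e^{s\zs}]\ge e^{-Ls}$, we get $|W|\le C\epsilon e^{CR}$ on $[0,R]$.
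\end{itemize}
Apply Lemma~\ref{lem:extra} with $R=\theta K_n$ and $N=\lceil30R\rceil$. For small $\theta$, it gives $\|W\|_R\le e^{-R}$. By Theorem~\ref{thm:stability}, for $K$ equal to a constant multiple of $K_n$,
\begin{equation}\label{eq:close}
\max\{\|F_\mu-F_\nu\|_K,\|G_\mu-G_\nu\|_K\}\le e^{-K}.
\end{equation}
In particular, the means of $\ys$ under $\mu$ and $\nu$ differ by at most $e^{-K}$.

Let $\kappa$ be an even probability density with $\int_{|t|>K}|\hat\kappa|\le2e^{-K/2}$. Its distribution function is $S(w)=\frac12+\frac1{2\pi}\int\hat\kappa(t)\frac{\sin tw}{t}\,\dd t$. We use \eqref{eq:close} for $|t|\le K$, together with the Schwarz lemma for $|t|\le1$. This shows that
\begin{equation}\label{eq:smooth}
\Big|\int\kappa(w)\,\dd(\mu-\nu)\Big|+\Big|\int S(w)\,\dd(\mu-\nu)\Big|+\Big|\int g(v)S(w)\,\dd(\mu-\nu)\Big|\le Ce^{-K/2}.
\end{equation}
Fix an even Schwartz probability density $\kappa_0$ with spectrum in $[-1,1]$. Let $\kappa_1$ be its convolution with the density proportional to $(1+|u|)^{-q}$. Then $\kappa_1$ has spectrum in $[-1,1]$ and is comparable to $(1+|u|)^{-q}$. For $\kappa(w)=K\kappa_0(Kw)$, we have
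\begin{equation}
\big(1+K|2g(v)-1|\big)\,\big|\mathbbm{1}\{w\ge0\}-S(w)\big|\le C\kappa_1(Kw).
\end{equation}
Replace the indicator by $S$ in \eqref{eq:targets} and apply \eqref{eq:smooth}. The left side of \eqref{eq:rate} is then at most
\begin{equation}
C\int\kappa_1(Kw)\,\dd(\mu+\nu)+Ce^{-K/2}
\stackrel{\rm(a)}{\le}C\int\kappa_1(Kw)\,\dd\mu+Ce^{-K/2}
\stackrel{\rm(b)}{\le}C\,\EE\big[(1+K_n|\ys-\tfrac12|)^{-q}\big],
\end{equation}
where (a) is \eqref{eq:smooth} for the density $K\kappa_1(Kw)$, and (b) uses $e^{-K/2}\le C(1+K)^{-q}$.

3) {\em (Separated classes).} Let $\kappa$ be the $\mathcal N(0,1/K)$ density, to which \eqref{eq:smooth} applies. Then $|\mathbbm{1}\{w\ge0\}-S(w)|\le e^{-Kw^2/2}$. The integral of this bound under $\mu$ is at most $e^{-\theta K}$, and by \eqref{eq:smooth} its integral under $\nu$ is at most $Ce^{-\theta K}$. The argument in part 2) now gives the claim.

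\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf3}

We build two laws that differ only in the amplitude of an oscillation at frequency of order $K$.

1) {\em (The soft labels).} Fix an integer $l\ge\max\{1,\alpha/2\}$. Let $P\ge0$ be a Schwartz function with spectrum in $[-1,1]$, with $\int P=1/4$ and $P(u)=O(u^{2l})$ at $0$. For instance, take $u^{2l}$ times the squared modulus of a suitable band-limited Schwartz function. The Fourier transform of a nonzero integrable function on a half-line is nonzero almost everywhere. We can therefore choose $a\ge7$ and a phase $a'$ such that $\psi(u)=P(u)\cos(au+a')$ satisfies $\int_0^\infty\psi\ne0$ and $\int_0^\infty u\psi(u)\,\dd u\ne0$.

Fix $v_0\in(-1,f(1/2))$. For $v\in[-1,1]$, let
\begin{equation}
p(v)=K^{1-\alpha}P(Kw)e^{-Kw^2}+a_K\sqrt K\,w^{2l}e^{-K(v-v_0)^2},\qquad
\Delta(v)=K^{1-\alpha}\psi(Kw)e^{-Kw^2}.
\end{equation}
Here $a_K$ is chosen so that $\int p=1$, and it stays between two positive constants. Note that $|\Delta|\le p$ and $\int_{|w|\le t}p\le Ct^\alpha$.

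Let $h$ be analytic near $[-1,1]$, and let $v'\in(-1,1)$. Moving the contour of integration by a small fixed height gives
\begin{equation}
\Big|\int_{-1}^1h(v)e^{-K(v-v')^2+\ii tv}\,\dd v\Big|\le\frac{Ce^{-\theta K}}{|t|}\qquad\text{for }|t|\ge K .
\end{equation}
Write $P$ and $\psi$ as Fourier integrals, and note that the spectrum of $\psi$ avoids $(-6,6)$. For $h\in\{g,1-g\}$, we obtain
\begin{equation}\label{eq:bands}
|\widehat{hp}(t)|\le Ce^{-\theta K}/|t|\ \ \text{for }|t|\ge2K,\qquad
|\widehat{h\Delta}(t)|\le Ce^{-\theta K}\ \ \text{for }|t|\le5K .
\end{equation}
For a constant $\varrho\in(0,1)$, let $\mu_0$ and $\mu_1$ have densities proportional to $p+\Delta$ and $p+\varrho\Delta$. By \eqref{eq:bands}, the normalizing constants are $1+O(e^{-\theta K})$, and the class priors differ by $O(e^{-\theta K})$. Both laws belong to $\mathcal P_{\alpha,L}$ for large $L$. Substituting $u=Kw$ gives
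\begin{equation}
K^\alpha\int_{w\ge0}(1-g)\Delta\to\frac12\int_0^\infty\psi,\qquad
K^{\alpha+1}\int_{w\ge0}(2g-1)\Delta\to\frac{2}{f'(1/2)}\int_0^\infty u\psi(u)\,\dd u .
\end{equation}
Thus the two FPRs differ by at least $\theta K^{-\alpha}$, and the two BERs by at least $\theta K^{-\alpha-1}$.

2) {\em (The noise).} We show that the two laws of $(\tilde\ys,\cs)$ can be brought within $Ce^{-\theta K}$ in total variation.

In the first case we may take $Q=\delta_0$, because adding independent noise cannot increase total variation. Let $\kappa$ be a real Schwartz function with $\hat\kappa=1$ on $[-3,3]$ and spectrum in $[-4,4]$. Let $\kappa_+\ge|\kappa|$ be integrable with spectrum in $[-4,4]$; a multiple of the convolution of $(1+u^2)^{-1}$ with a Fej\'er kernel will do. Restrict $\kappa(Kz)e^{-Kz^2}$ and $\kappa_+(Kz)e^{-Kz^2}$ to $[-\epsilon,\epsilon]$, normalize them to have integral $1$, and call the results $k$ and $k_+$. For large $K$, we have $|k|\le C_0k_+$ with $C_0$ fixed. The Gaussian factor convolves the Fourier transforms with $\mathcal N(0,2K)$, and the restriction changes them by $O(e^{-\theta K})$. Hence,
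\begin{equation}\label{eq:filters}
|\hat k(t)-1|\le Ce^{-\theta K}\ \ \text{for }|t|\le2K,\qquad
|\hat k(t)|+|\hat k_+(t)|\le Ce^{-\theta K}\ \ \text{for }|t|\ge5K .
\end{equation}
With $\epsilon'=\epsilon/C_0$, choose
\begin{equation}
Q_0=(1-\epsilon)\delta_0+\epsilon k_+,\qquad
Q_1=Q_0+\epsilon'(\delta_0-k),\qquad
\varrho=\frac{1-\epsilon}{1-\epsilon+\epsilon'} .
\end{equation}
Both $Q_0$ and $Q_1$ are allowed noise laws. Pair them with $\mu_0$ and $\mu_1$, respectively. Up to the normalizing constants, the joint densities of $(\tilde\ys,\cs)$ differ by
\begin{equation}
(hp)*(Q_0-Q_1)+(h\Delta)*(Q_0-\varrho Q_1),
\end{equation}
with $h=g$ for $\cs=1$ and $h=1-g$ for $\cs=0$. By \eqref{eq:filters}, the transform of $Q_0-Q_1$ is $O(e^{-\theta K})$ for $|t|\le2K$, and that of $Q_0-\varrho Q_1$ is $O(e^{-\theta K})$ for $|t|\ge5K$. The remaining frequencies are covered by \eqref{eq:bands}, and the $L^2$ norms of $p$ and $\Delta$ are $O(\sqrt K)$. By Plancherel's theorem and bounded support, the difference has $L^1$ norm $O(e^{-\theta K})$.

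In the second case, take $\varrho=1/2$ and use the noise $Q$ for both laws. The difference $\frac12(h\Delta)*Q$ has $L^2$ norm at most $Ce^{-\theta K}$, by \eqref{eq:bands} and the decay of $\varphi$. Its $L^1$ norm is thus at most $C\sqrt R\,e^{-\theta K}+\Pr(|\zs|>R-1)$, which is exponentially small for $R=e^{\theta K}$.

3) {\em (Conclusion).} Let $K$ be a large constant times $\ln n$. The two laws of $\Dc$ are then within $o(1)$ in total variation, and Le Cam's two-point method gives the bounds.

To include features, let $\xs$ be uniform on $[0,1)$, and let $\xi_0,\dots,\xi_{N-1}$ be independent and uniform on $[0,1)$. For $j\in\{0,1\}$, let the soft label be the quantile of $\mu_j$ at the level $N\xs+\xi_{\lfloor N\xs\rfloor}\bmod1$. For every value of $\xi$, it has law exactly $\mu_j$. With probability at least $1-n^2/N$, the $n$ features fall in distinct cells. On this event, after averaging over $\xi$, the soft labels are i.i.d.\ and independent of the features. Letting $N\to\infty$ shows that the same bounds hold.

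\subsection{Proof of Theorem~\ref{thm:tails}}\label{sec:pf4}

The argument follows the Bohr--Mollerup characterization of the gamma function~\cite{artin}. By the tail assumption, $H_\mu$ is analytic on $\HH$ and $\limsup_{s\to\infty}s^{-2}\ln H_\mu(s)\le0$ along the real axis.

The ratio $R=H_\nu/H_\mu$ is continuous on a thin closed rectangle $[0,1]+\ii[-a,a]$ and analytic inside it. Equality of the two laws of $(\tilde\ys,\cs)$ gives $R(0)=1$ and $R(1+\ii t)=R(\ii t)$ for small $t$. By Morera's theorem, $R$ extends to a $1$-periodic analytic function near the real axis, and it is positive on that axis. Hence $RH_\mu$ continues $H_\nu$ analytically along $(0,\infty)$. By Landau's theorem~\cite[Ch.~II]{widder}, the Laplace transform of a positive measure is singular at any finite endpoint of its real interval of convergence. Therefore $H_\nu$ is finite and equal to $RH_\mu$ on $(0,\infty)$.

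Both $\ln H_\mu$ and $\ln H_\nu=\ln H_\mu+\ln R$ are convex. By periodicity, for every integer $k\ge1$,
\begin{equation}
\int_0^1\max\{0,-(\ln R)''\}\le\int_k^{k+1}(\ln H_\mu)'' .
\end{equation}
The right side has lower limit $0$, since otherwise $\ln H_\mu$ would grow quadratically. Thus $\ln R$ is convex and periodic, so $R\equiv1$ and $\nu=\mu$.

\subsection{Proof of Theorem~\ref{thm:temp}}\label{sec:pf5}

Let $b=1/\beta$, $\tilde b=1/\beta'$, $\Phi(s)=H_\mu(\beta s)$, and $\tilde\Phi(s)=H_\nu(\beta's)$. When $F_\nu$ and $G_\nu$ are built with the scale $\beta'\ell$, the identity \eqref{eq:cross} holds with
\begin{equation}\label{eq:Wtemp}
W(s)=\Phi(s)\tilde\Phi(s+\tilde b)-\Phi(s+b)\tilde\Phi(s).
\end{equation}

1) {\em (Identification).} We use only that $W\equiv0$. Since $\mu$ is not a point mass, Hadamard's factorization theorem shows that $\Phi$ has a zero $\zeta$. For real $u$, let $N(u)$ count the zeros of $\Phi$ in $\zeta+(u,u+b]$, and let $\tilde N(u)$ count those of $\tilde\Phi$ in $\zeta+(u,u+\tilde b]$, with multiplicities. Comparing orders of vanishing in \eqref{eq:Wtemp}, we see that $N$ and $\tilde N$ have the same jumps. So $N-\tilde N$ is constant.

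Up to exponential factors, $\Phi$ and $\tilde\Phi$ are bounded in the right and left half-planes. By the Blaschke condition, their zeros $\zeta'$ on the line $\zeta+\RR$ satisfy $\sum(1+|\zeta'|)^{-1}<\infty$. This line thus has arbitrarily long gaps, free of zeros of both functions, on each side of $\zeta$. It follows that $N=\tilde N$. Integrating this identity between two such gaps gives $bm=\tilde b\tilde m$, where $m\ge1$ and $\tilde m$ count the zeros between the gaps. Hence $\beta'/\beta$ is rational.

Both shifts in \eqref{eq:Wtemp} now preserve the set $\zeta+b\QQ$. Therefore $N=\tilde N$ also holds when we count only the zeros in this set. If $\mu$ is non-resonant, choose $\zeta$ to be the only zero of $\Phi$ in $\zeta+b\QQ$. Then $N$ is nonzero exactly on an interval of length $b$, while $\tilde N$ is nonzero on an interval of length at least $\tilde b$. So $\tilde b\le b$, i.e., $\beta'\ge\beta$. If $\beta'=\beta$, Theorem~\ref{thm:stability} gives $\nu=\mu$.

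2) {\em (Genericity).} For $r\in\QQ\setminus\{0\}$ and an integer $R\ge1$, consider the laws for which $H_\mu(s)$ and $H_\mu(s+r)$ have a common zero in $|s|\le R$. This set is weakly closed, and we claim that it is nowhere dense. If the log-odds lie on a finite grid of step $a$, then $H_\mu(s)$ is an exponential times $\Pi(e^{as})$ for a polynomial $\Pi$. The resultant of $\Pi(u)$ and $\Pi(e^{ar}u)$ is a nonzero homogeneous polynomial in the coefficients of $\Pi$, so it is nonzero for a dense set of laws on the grid. Laws on finite grids are weakly dense, which proves the claim. The point masses also form a closed nowhere dense set. Every law outside these countably many sets is non-resonant, and Baire's theorem applies.

3) {\em (Convergence rate).} The bound $|D_n-D|\le2r_n$ in Section~\ref{sec:pf2} is uniform in the scale used for the candidate law. So, with probability at least $1-3/n$, we have $\beta_n\le\beta$ and $D(\nu_n)\le3r_n$, where $D$ is built with the scale $\beta_n\ell$. It suffices to treat an arbitrary deterministic sequence with these two properties. Write $b_n$, $\Phi_n$, and $W_n$ for the corresponding $\tilde b$, $\tilde\Phi$, and $W$.

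The function $W_n$ has $L^2$ norm $O(r_n)$ on a fixed imaginary segment, and each of its derivatives is bounded there uniformly in $n$. By the Gagliardo--Nirenberg inequality, it is at most $n^{-1/2+o(1)}$ on that segment. After rescaling, Lemma~\ref{lem:extra} with $N=\lceil2\ln n/\ln\ln n\rceil$ gives
\begin{equation}\label{eq:Wn}
\|W_n\|_R\le n^{-1/2+o(1)}\qquad\text{for every fixed }R.
\end{equation}
Every limit point $(\nu,\beta')$ of the sequence thus has $W\equiv0$ and $\beta'\le\beta$. By part 1), it equals $(\mu,\beta)$. Hence $b_n\to b$, and $\Phi_n\to\Phi$ locally uniformly.

Choose $\zeta$ as at the end of part 1), and let $m$ be its multiplicity. Then $\Phi(\zeta\pm b)\ne0$. For $s$ near $\zeta$, \eqref{eq:Wtemp} gives
\begin{equation}
\Phi_n(s)=\frac{\Phi(s)\Phi_n(s+b_n)-W_n(s)}{\Phi(s+b)},\qquad
\Phi_n(s+b_n-b)=\frac{\Phi(s)\Phi_n(s-b)+W_n(s-b)}{\Phi(s-b)} .
\end{equation}
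Differentiate both identities $m-1$ times at $s=\zeta$. The terms with the factor $\Phi(s)$ vanish. By \eqref{eq:Wn}, both $\Phi_n^{(m-1)}(\zeta)$ and $\Phi_n^{(m-1)}(\zeta+b_n-b)$ therefore have modulus at most $n^{-1/2+o(1)}$. Their difference is $(b_n-b)(\Phi^{(m)}(\zeta)+o(1))$, and $\Phi^{(m)}(\zeta)\ne0$. This proves the bound on $|\beta_n-\beta|$.

Finally, replacing the scale $\beta_n\ell$ by $\beta\ell$ changes $W_n(\ii t)$ by at most $C\min\{1,|t|\,|\beta_n-\beta|\}$. It therefore changes $D(\nu_n)$ by at most $C|\beta_n-\beta|^{1/2}$. So, for large $n$, the law $\nu_n$ satisfies \eqref{eq:Dsmall} on the true scale, and the error bounds of Section~\ref{sec:pf2} apply to it.

\end{document}
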